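# A short proof of the limit theorem for the RFA-madogram, with corrected limits

Claude

*Autonomous unpublished manuscript*

**Summary.** The RFA-madogram compares two precipitation series through both their dependence and their homogeneity. Proposition 3.1 of Le Gall, Favre, Naveau and Tuel (2021) asserts uniform consistency and weak convergence for two estimators of it. We show by an example that both printed limits are wrong, so the statement cannot be proved as it stands. We prove all four assertions, with corrected limits, under the original hypotheses and uniformly over all scale factors. The proof combines Donsker's theorem with bounded convergence, and needs neither the empirical copula process nor empirical quantiles. We also show that the Gaussian process printed for unknown margins is, up to a factor, the limit under a different, random centring.

*Keywords*: bounded convergence; empirical process; F-madogram; regional frequency analysis

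## 1. Introduction

Clustering rainfall maxima requires a way of saying when two sites are alike. Regional frequency analysis (RFA) asks that their distributions agree up to scale (Hosking and Wallis, 2005). The F-madogram (Cooley et al., 2006; Bernard et al., 2013) asks that the two series move together. Le Gall et al. (2021) merged these requirements into one dissimilarity, the RFA-madogram, and stated a limit theorem for its estimators.

Their argument follows Marcon et al. (2017). The estimator is written as an integral of the empirical copula along a curve, and the weak convergence theorem of Segers (2012) is applied. Boulin et al. (2022) take a similar route for incomplete data. In those two madogram papers the curve is known. For the RFA-madogram it is an estimated P–P curve, and its error, which is not negligible, is missing from the printed limit. One could try to linearise this curve as well. However, the P–P process converges in $L^1[0,1]$ only when the curve is absolutely continuous (Beare and Kaji, 2026), and the hypotheses do not guarantee this. We know of no other proof of the theorem and of no earlier correction.

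We avoid the estimated curve altogether. Subtracting the estimator with known margins from the one with estimated margins leaves an average of difference quotients of the absolute value. These quotients are bounded and converge pointwise.

Several ingredients are borrowed. The treatment of known margins is the integral identity of Marcon et al. (2017) and Le Gall et al. (2021), which we reprove. The subtraction is the classical device of Chernoff and Savage (1958) and Ruymgaart et al. (1972). Directional derivatives are used as in Shapiro (1991) and Fang and Santos (2019), and Bastian et al. (2023) treat the $L^1$-norm with a fixed integrating measure. Our passage to the limit under varying measures is a standard one (cf. Billingsley, 1968, Theorem 5.5). What we add is the corrected limit and Lemma A.1, which lets this passage handle all scale factors at once.

Section 2 recalls the published statement and gives the counterexample. Section 3 states the corrected theorem, Section 4 examines its limit, and Section 5 concludes. The complete proof of the theorem is in Appendix A.

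## 2. The RFA-madogram and its published limits

### 2.1. Definitions

Let $\mathbf Y=(Y_1,Y_2)$ have continuous marginal distribution functions (cdfs) $F_1,F_2$ and copula $C$. Let $\mathbf Y_i=(Y_{1,i},Y_{2,i})$, $1\le i\le n$, be independent copies, with empirical margins $\widehat F_1,\widehat F_2$. For $c>0$, put
$$
Z_c(\mathbf y)=F_2(cy_1)-F_1(y_2/c).
$$
The RFA-madogram and its two estimators are
$$
D(c)=\tfrac12\,\mathbb E|Z_c(\mathbf Y)|,\qquad D_n(c)=\frac1{2n}\sum_{i=1}^n|Z_c(\mathbf Y_i)|,
$$
$$
\widehat D_n(c)=\frac1{2n}\sum_{i=1}^n\bigl|\widehat F_2(cY_{1,i})-\widehat F_1(Y_{2,i}/c)\bigr|.
$$
Le Gall et al. omit the factor $1/2$ when defining the estimators but use it in their proof. Without it, the estimators converge to $2D$.

Write $U_j=F_j(Y_j)$ and $U_{j,i}=F_j(Y_{j,i})$. Let $C_n$ be the empirical cdf of the pairs $(U_{1,i},U_{2,i})$, and let $\mathbb D_n=\sqrt n(C_n-C)$. Let $\mathbb D$ be the centred Gaussian process on $[0,1]^2$ with continuous paths and covariance $C(\mathbf u\wedge\mathbf v)-C(\mathbf u)C(\mathbf v)$.

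With $F^{\leftarrow}(x)=\inf\{y:F(y)\ge x\}$, the P–P curve and its generalised inverse are
$$
a_c(x)=F_2\{cF_1^{\leftarrow}(x)\},\qquad a_c^{\leftarrow}(x)=F_1\{F_2^{\leftarrow}(x)/c\},\qquad 0<x<1.
$$
For a bounded Borel function $f$ on $[0,1]^2$, set
$$
\phi(f)(c)=\frac12\int_0^1\bigl[f\{a_c^{\leftarrow}(x),1\}+f\{1,a_c(x)\}-2f\{a_c^{\leftarrow}(x),a_c(x)\}\bigr]\,dx .
$$

**Condition (S).** For $j=1,2$, the derivative $\dot C_j=\partial C/\partial u_j$ is defined and continuous on the part of the unit square where $0<u_j<1$.

Under (S), let
$$
\widehat{\mathbb D}(u,v)=\mathbb D(u,v)-\dot C_1(u,v)\,\mathbb D(u,1)-\dot C_2(u,v)\,\mathbb D(1,v),
$$
where a product is read as zero if its derivative is undefined. This process vanishes on the boundary of the square. The limits printed for $\sqrt n(D_n-D)$ and $\sqrt n(\widehat D_n-D)$ are, respectively,
$$
\{1+D(c)\}^2\phi(\mathbb D)(c)\qquad\text{and}\qquad-\{1+D(c)\}^2\int_0^1\widehat{\mathbb D}\{a_c^{\leftarrow}(x),a_c(x)\}\,dx. \tag{1}
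$$

### 2.2. RFA-madogram for two shifted uniform variables

Let $Y_1$ and $Y_2$ be independent and uniform on $(0,1)$ and $(2/3,5/3)$, so that (S) holds. Take $c=1$. Then $F_2(Y_1)\le1/3$ and $F_1(Y_2)\ge2/3$. The independent variables $F_2(Y_1)$ and $1-F_1(Y_2)$ both have mean $1/18$ and variance $1/108$.

*Known margins.* We have $D(1)=4/9$, and $\sqrt n\{D_n(1)-D(1)\}$ has variance $1/216$. This is also the variance of
$$
\phi(\mathbb D)(1)=\frac12\int_{2/3}^1\mathbb D(u,1)\,du-\frac12\int_0^{1/3}\mathbb D(1,v)\,dv.
$$
The first limit in (1) is therefore too large by the factor $(13/9)^2$. The factor appears to be inherited from Marcon et al. (2017, Theorem 2.4). There it is the derivative of the map from the madogram to the Pickands function, a map that plays no role here.

*Unknown margins.* Almost surely, $\widehat F_2(1)<\widehat F_1(2/3)$ for all large $n$. The absolute values in $\widehat D_n(1)$ can then be removed, giving
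$$
\widehat D_n(1)=\frac12-\frac1{n^2}\sum_{i,k}\mathbb I(Y_{2,k}\le Y_{1,i}).
$$
This is a Mann–Whitney statistic. Hence $\sqrt n\{\widehat D_n(1)-D(1)\}$ is asymptotically normal with variance $1/108+1/108=1/54$ (van der Vaart, 1998, Section 12.2).

On the other hand, $a_1(x)=0$ for $x\le2/3$ and $a_1^{\leftarrow}(x)=1$ for $x\ge1/3$. The curve in (1) thus runs along the boundary of the square, and the second printed limit is zero. No change of the factor in front can repair it.

## 3. Limit theorem for the RFA-madogram

Below, $\|\cdot\|_\infty$ is the supremum norm and $\leadsto$ is weak convergence for that norm (van der Vaart, 1998, Ch. 18). Functions of $c$ are considered on the whole half-line $(0,\infty)$.

The directional derivative of the absolute value at $z$, in the direction $w$, is
$$
\rho(z,w)=\begin{cases}\operatorname{sign}(z)\,w,&z\ne0,\\ |w|,&z=0.\end{cases}
$$
The effect of estimating the margins is described by
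$$
W_c^f(\mathbf y)=f\{1,F_2(cy_1)\}-f\{F_1(y_2/c),1\},\qquad
\psi(f)(c)=\tfrac12\,\mathbb E\,\rho\{Z_c(\mathbf Y),W_c^f(\mathbf Y)\}.
$$
In $\psi(\mathbb D)$, the expectation is over $\mathbf Y$ only, with the path of $\mathbb D$ held fixed.

**Proposition 3.1.** *Let $\mathbf Y_1,\mathbf Y_2,\dots$ be independent and identically distributed, with continuous margins and copula $C$. As $n\to\infty$:*

*a) $\|D_n-D\|_\infty\to0$ almost surely, and*
$$
\sqrt n\,(D_n-D)\leadsto\phi(\mathbb D).
$$

*b) $\|\widehat D_n-D\|_\infty\to0$ almost surely and, under (S),*
$$
\sqrt n\,(\widehat D_n-D)\leadsto\phi(\mathbb D)+\psi(\mathbb D).
$$

The proof uses (S) only to ensure that the conditional law of each coordinate, given the other, has no atoms. Part b) therefore also holds for every $\mathbf Y$ with a density.

## 4. Analysis of the limit with unknown margins

**Gaussian and non-Gaussian cases.** Assume (S), and suppose that one margin is strictly increasing wherever its value lies in $(0,1)$. This covers generalised extreme value margins.

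By the proof of Lemma A.1, almost surely on $\{Z_c(\mathbf Y)=0\}$, both cdfs are locally constant at their common value $F_2(cY_1)=F_1(Y_2/c)$. That value must then be $0$ or $1$. Since $0<U_1,U_2<1$ almost surely, either value forces both $cY_1<Y_2$ and $Y_2<cY_1$. Hence $Z_c(\mathbf Y)\ne0$ almost surely, $\psi$ is linear, and the limit in b) is a centred Gaussian process.

When both supports have gaps, the limit need not be Gaussian. Let $Y_1$ and $Y_2$ be independent and uniform on $(0,1)\cup(3,4)$ and $(1,2)\cup(4,5)$, and put $N=\mathbb D(1/2,1)-\mathbb D(1,1/2)$. Then $\phi(\mathbb D)(1)=N/4$ and $\psi(\mathbb D)(1)=(N+|N|)/8$.

**Homogeneous pairs.** Suppose that (S) holds and $F_2(\lambda x)=F_1(x)$ for all $x$. Then $Z_\lambda(\mathbf Y)=U_1-U_2$ and $a_\lambda(x)=x$. Moreover,
$$
\mathbb E\{\operatorname{sign}(U_1-U_2)\mid U_1=x\}=2\dot C_1(x,x)-1,
$$
and symmetrically for $U_2$. The limit in b) at $c=\lambda$ is therefore
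$$
-\int_0^1\bigl\{\mathbb D(x,x)-\dot C_1(x,x)\,\mathbb D(1,x)-\dot C_2(x,x)\,\mathbb D(x,1)\bigr\}\,dx .
$$
For a symmetric copula, such as the logistic one, this equals $-\int_0^1\widehat{\mathbb D}(x,x)\,dx$. In that case the printed formula at $c=\lambda$ is right once its factor is removed.

**Random centring.** The appendix of Le Gall et al. centres $\widehat D_n$ at the madogram computed along the estimated curve, rather than at $D$. Let
$$
\hat a_c(x)=\widehat F_2\{c\widehat F_1^{\leftarrow}(x)\},\qquad \hat b_c(x)=\widehat F_1\{\widehat F_2^{\leftarrow}(x)/c\},
$$
so that $\hat b_c$ is within $1/n$ of the inverse of $\hat a_c$. That centring is
$$
\widetilde D_n(c)=\frac12\int_0^1\bigl[\hat a_c(x)+\hat b_c(x)-2C\{\hat b_c(x),\hat a_c(x)\}\bigr]\,dx .
$$
For completeness, Appendix B proves this reading of the result too. It is not needed for Proposition 3.1.

**Proposition 4.1.** *With continuous margins and under (S),*
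$$
\sqrt n\,(\widehat D_n-\widetilde D_n)\leadsto\Bigl[-\int_0^1\widehat{\mathbb D}\{a_c^{\leftarrow}(x),a_c(x)\}\,dx\Bigr]_{c>0}.
$$

## 5. Conclusion

Both estimators of the RFA-madogram are uniformly consistent and converge at rate $\sqrt n$ under the hypotheses of Le Gall et al. (2021). Their clustering method uses only point estimates and is unaffected by the corrections. Confidence statements about $D$, however, should be based on Proposition 3.1 rather than on (1).

## Appendix A. Proof of Proposition 3.1

We use three textbook results.

- **(T1) Glivenko–Cantelli and Donsker.** For every copula, $\|C_n-C\|_\infty\to0$ almost surely and $\mathbb D_n\leadsto\mathbb D$ (van der Vaart and Wellner, 1996, Sections 2.4–2.5).
- **(T2) Almost sure representation.** Random vectors that converge in distribution can be realised on one probability space so as to converge almost surely (van der Vaart, 1998, Theorem 2.19).
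- **(T3) Extended continuous mapping.** Let $X_n\leadsto X$, with $X_n\in E_n$ and $X\in E_0$, subsets of a metric space. Let $g_n$ map $E_n$ into a second metric space, with $g_0$ continuous. Suppose that $g_n(f_n)\to g_0(f)$ whenever $f_n\in E_n$ converges, possibly along a subsequence, to $f\in E_0$. Then $g_n(X_n)\leadsto g_0(X)$ (van der Vaart, 1998, Theorem 18.11).

Almost surely, $Y_{j,i}=F_j^{\leftarrow}(U_{j,i})$ for all $i,j$, and likewise for $\mathbf Y$. We work on this event, on which $Y_{j,i}\le y\iff U_{j,i}\le F_j(y)$ for every $y$.

**Step 1: known margins.** For $s,t\in[0,1]$,
$$
|s-t|=\int_0^1\bigl\{\mathbb I(s\le x)+\mathbb I(t\le x)-2\,\mathbb I(s\le x,\ t\le x)\bigr\}\,dx. \tag{2}
$$
Take $s=F_2(cY_1)$ and $t=F_1(Y_2/c)$. For $x\in(0,1)\setminus\{s,t\}$, continuity of the margins gives
$$
s\le x\iff cY_1\le F_2^{\leftarrow}(x)\iff U_1\le a_c^{\leftarrow}(x),
$$
and similarly $t\le x\iff U_2\le a_c(x)$. Taking expectations, or averaging over the sample, yields $D=\phi(C)$ and $D_n=\phi(C_n)$. The map $\phi$ is linear with norm at most $2$, so (T1) proves a).

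**Step 2: subtracting the two estimators.** Since $\widehat F_1(y)=C_n\{F_1(y),1\}$ and $\widehat F_2(y)=C_n\{1,F_2(y)\}$,
$$
\widehat F_2(cy_1)-\widehat F_1(y_2/c)=Z_c(\mathbf y)+n^{-1/2}W_c^{\mathbb D_n}(\mathbf y). \tag{3}
$$
Hence $\|\widehat D_n-D_n\|_\infty\le\|C_n-C\|_\infty$, which proves the consistency in b).

Let $E_n$ be the set of functions $f=\sqrt n(G-C)$, where $G$ is the cdf of a law on $(0,1)^2$. For such $f$, let $\mathbf Y^f$ have cdf $G\{F_1(y_1),F_2(y_2)\}$, and put
$$
\psi_n(f)(c)=\tfrac12\,\mathbb E\,\rho_n\{Z_c(\mathbf Y^f),W_c^f(\mathbf Y^f)\},\qquad \rho_n(z,w)=|\sqrt n\,z+w|-|\sqrt n\,z|.
$$
When $f=\mathbb D_n$, the law of $\mathbf Y^f$ is the empirical law of the sample. So (3) and Step 1 give the exact identity
$$
\sqrt n\,(\widehat D_n-D)=\phi(\mathbb D_n)+\psi_n(\mathbb D_n). \tag{4}
$$

To pass to the limit, extend $Z_c$ and, for continuous $f$, $W^f_c$ to $c=0$ and $c=\infty$ by taking limits. Both are then continuous in $(c,\mathbf y)$ on $[0,\infty]\times(\mathbb R\setminus\{0\})^2$. The following lemma deals with the corner of the absolute value.

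**Lemma A.1.** *Assume (S) and fix $c\in[0,\infty]$. Almost surely, either $Z_c(\mathbf Y)\ne0$, or the function $(c',\mathbf y)\mapsto Z_{c'}(\mathbf y)$ vanishes on a neighbourhood of $(c,\mathbf Y)$.*

*Proof.* The variable $Z_0(\mathbf Y)=F_2(0)-\mathbb I(Y_2>0)$ vanishes only if $Y_2$ falls in a half-line of probability zero. The case $c=\infty$ is symmetric.

Let $0<c<\infty$. Given $U_1=u$, the variable $U_2$ has cdf $\dot C_1(u,\cdot)$, which is continuous by (S). Thus $Y_2$ has no atoms given $Y_1$. Almost surely, then, $Y_2/c$ is not an end point of the interval $\{t:F_1(t)=F_2(cY_1)\}$, which depends only on $Y_1$. If $Z_c(\mathbf Y)=0$, then $Y_2/c$ belongs to this interval, hence to its interior. So $F_1$ is constant near $Y_2/c$. By symmetry, $F_2$ is constant near $cY_1$. $\square$

**Step 3: bounded convergence.** Let $E_0$ be the set of continuous functions on $[0,1]^2$. The map $\psi$ is $1$-Lipschitz, because $\rho$ is $1$-Lipschitz in $w$. By (4), (T1) and (T3), it remains to show that $\|\psi_n(f_n)-\psi(f)\|_\infty\to0$ whenever $f_n\in E_n$ converges uniformly to $f\in E_0$. All sequences may be indexed by a subsequence. As $[0,\infty]$ is compact, it suffices to prove that
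$$
\psi_n(f_n)(c_n)-\psi(f)(c_n)\to0\qquad\text{whenever }c_n\to c\in[0,\infty]. \tag{5}
$$

The cdf of $\mathbf Y^{f_n}$ converges to that of $\mathbf Y$. By (T2), we may assume that $\mathbf Y^{f_n}\to\mathbf Y$ almost surely. Since $Y_1Y_2\ne0$ almost surely,
$$
z_n:=Z_{c_n}(\mathbf Y^{f_n})\to z:=Z_c(\mathbf Y),\qquad w_n:=W^{f_n}_{c_n}(\mathbf Y^{f_n})\to w:=W_c^f(\mathbf Y)
$$
almost surely. There are two cases.

- If $z\ne0$, then $\sqrt n|z_n|\to\infty$, so $\rho_n(z_n,w_n)=\operatorname{sign}(z)\,w_n$ for large $n$.
- If $z=0$, then Lemma A.1 gives $z_n=0$, so $\rho_n(z_n,w_n)=|w_n|$ for large $n$.

Thus $\rho_n(z_n,w_n)\to\rho(z,w)$ almost surely. Also $|\rho_n(z_n,w_n)|\le|w_n|\le2\|f_n\|_\infty$. Bounded convergence gives $\psi_n(f_n)(c_n)\to\psi(f)(c)$.

The same two cases, with $(\rho,f,\mathbf Y)$ in place of $(\rho_n,f_n,\mathbf Y^{f_n})$, give $\psi(f)(c_n)\to\psi(f)(c)$. This proves (5), and with it the proposition. $\square$

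## Appendix B. Proof of Proposition 4.1

Put $u=F_1\{\widehat F_2^{\leftarrow}(x)/c\}$ and $v=F_2\{c\widehat F_1^{\leftarrow}(x)\}$, so that
$$
\hat b_c(x)=u+n^{-1/2}\mathbb D_n(u,1),\qquad \hat a_c(x)=v+n^{-1/2}\mathbb D_n(1,v).
$$
The inequality $\widehat F_2(cY_{1,i})<x$ is equivalent to $cY_{1,i}<\widehat F_2^{\leftarrow}(x)$. Almost surely neither coordinate has ties, so this differs from $U_{1,i}\le u$ for at most one $i$. The same holds for the second coordinate. Identity (2) then gives, uniformly in $c$,
$$
\sqrt n\,(\widehat D_n-\widetilde D_n)(c)=-\int_0^1\Bigl(\mathbb D_n(u,v)-\sqrt n\,\bigl[C\{\hat b_c(x),\hat a_c(x)\}-C(u,v)\bigr]\Bigr)dx+O(n^{-1/2}).
$$

The integral depends on the sample only through $\mathbb D_n$. We apply (T3), taking for $E_0$ the continuous functions that vanish at $(0,1)$, $(1,0)$ and $(1,1)$. As in Step 3, replace $\mathbb D_n$ by $f_n\to f\in E_0$, and $c$ by $c_n\to c\in[0,\infty]$. Quantile functions converge at the continuity points of their limit. Hence, for all but countably many $x$,
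$$
(u,v)\to(u_0,v_0)=(a_c^{\leftarrow}(x),a_c(x)),
$$
where the right-hand side is defined by limits when $c\in\{0,\infty\}$.

Following Segers (2012), split the increment of $C$ into one increment per coordinate, and multiply by $\sqrt n$. If $0<u_0<1$, the mean value theorem and (S) show that the first term tends to $\dot C_1(u_0,v_0)f(u_0,1)$. If $u_0\in\{0,1\}$, it tends to $0$, because $C$ is $1$-Lipschitz in each variable and $f(u_0,1)=0$. The second term is treated in the same way.

The integrand is therefore bounded by $3\|f_n\|_\infty$ and converges to $\hat f(u_0,v_0)$, where $\hat f$ is built from $f$ as $\widehat{\mathbb D}$ is from $\mathbb D$. The function $\hat f$ is continuous and $\|\hat f\|_\infty\le3\|f\|_\infty$. So $\int_0^1\hat f\{a_c^{\leftarrow}(x),a_c(x)\}\,dx$ is continuous in $c\in[0,\infty]$ and Lipschitz in $f$. Bounded convergence and (T3) conclude the proof as in Step 3. $\square$
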